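# Mixture-Greedy Has Logarithmic Regret: Is Interiority Necessary in Diversity-Aware Multi-Armed Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning how to mix generative models under a diversity-aware score is a bandit problem over the probability simplex. Dibaei Nia and Farnia (2026) proved that *Mixture-Greedy*, which always plays the empirically best mixture, has regret $\widetilde O(\sqrt T)$ under conditions that keep every arm in use. We remove those conditions and lower the rate to $O(\log T)$. The guarantee holds with probability $1-\delta$ after $O(\log(1/\delta))$ initial samples per arm. It covers every log-Vendi instance with normalized finite-dimensional features, as well as Fréchet and quadratic kernel scores. The main step is a pruning theorem: the algorithm almost surely abandons redundant noisy arms. When the optimum is unique and interior, we find the exact coefficient of $\log T$ and prove that no policy improves it throughout a neighborhood of the instance. Under the hypotheses of the earlier log-Vendi proof, we also give an explicit polylogarithmic bound and reduce the warm start from exponential to nearly linear in the dimension.

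## 1 Introduction

A user with several pretrained generators need not commit to one of them. Diversity-aware scores often prefer a mixture to each of its components (Rezaei et al., 2025). The best weights are unknown and samples are expensive, so the weights should be learned while the samples are being produced.

Dibaei Nia and Farnia (2026), cited below as [DF], showed that this can be done without an upper confidence bound (UCB). Their main theorem gives Mixture-Greedy regret $O(\sqrt T\log^{3/2}T)$ for the log-Vendi score, provided each generator has a feature direction that the others almost miss. For the Fréchet distance they obtain $O(\sqrt{T\log T})$, provided the optimum is interior. Both arguments rely on every arm being sampled at a linear rate.

Generator pools need not behave this way. In the experiments of [DF], the optimal Fréchet mixture on FFHQ uses three of the five generators. This leaves two questions. Does greedy selection need all arms to stay active? Is $\sqrt T$ its true rate?

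We answer both negatively. The difficult arms are those that are unnecessary but cost nothing to first order. Informally, such an arm receives weight $n^{-1/2}$ after $n$ samples if its estimate is optimistic, and persistent optimism would cost $T^{1/3}$. We prove that this does not persist: the estimate eventually becomes pessimistic and the arm is never sampled again. Our contributions are:

- Proving $O(\log T)$ regret with no innovation, interiority, or uniqueness condition, and with a warm start independent of $T$ (Theorem 1).
- Describing the surviving arms and computing the exact regret constant (Theorem 2).
- Matching that constant at interior optima by a lower bound for all policies (Theorem 3).
- Giving an explicit finite-time bound for log-Vendi that needs no eigenvalue assumption (Theorem 4 and Corollary 1).

## 2 Related Work

**Online selection of generators and mixtures.** Hu et al. (2025) select a single generator by optimism. Rezaei et al. (2025) introduced the mixture problem and proved average regret $O(\sqrt{m\log T/T})$ for Mixture-UCB with $m$ arms and quadratic scores. The algorithm, regret notion, and innovation condition studied here come from [DF].

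**Convex objectives of the allocation.** Agrawal and Devanur (2014) obtain square-root rates for concave rewards, and Carrasco and Cholaquidis (2026) analyze mirror ascent for utilities of the mixture law. The closest fast rates are those of Berthet and Perchet (2017). Their optimistic method brings the loss of the final proportions within $O(\log^2T/T)$ of optimal for smooth, strongly convex losses with an interior optimum. It achieves $O(\log T/T)$ at a vertex with strict gradient gaps. Theorem 1 needs neither configuration.

**Greedy bandits.** Bastani et al. (2021) and Slivkins et al. (2025) study when greedy play succeeds. Wang et al. (2026) prove polylogarithmic regret for greedy sampling under KL regularization, where a known regularizer keeps the policy random. In our problem the curvature is unknown and may vanish in some directions of the simplex.

**Adaptive designs.** Linearizing a plug-in allocation around an interior target is classical (Hu and Zhang, 2004), as are almost-sure $\log T$ laws for cumulative squared error (Lai and Robbins, 1979). We use both ideas after pruning. Our lower bound adapts the coding argument of Rissanen (1984). Bach (2022) earlier used resolvent integrals to study kernel entropy estimates.

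## 3 Preliminaries

### 3.1 Evaluation scores

Arm $i\in[m]$, with $m\ge2$, produces i.i.d. samples $X\sim P_i$. A sample yields a statistic $Y_i$ in a separable Hilbert space $\mathcal H$ and a bounded real fidelity cost $y_i$, possibly zero. Put $s_i=\mathbb EY_i$ and $\theta_i=\mathbb Ey_i$. For any vector $a$, write $s_a=\sum_ia_is_i$, and likewise for other indexed families. The loss on the simplex $\Delta_m$ is
$$F(\alpha)=f(s_\alpha)+\theta^\top\alpha,\qquad F^*=\min_{\Delta_m}F.$$

**Assumption 1 (Scores).** One of the following holds.

- *Negative log-Vendi.* $Y_i=\phi(X)\phi(X)^\top$ with $\phi(X)\in\mathbb R^d$ a unit vector, and $f(S)=\operatorname{Tr}(S\log S)$. Here we also write $S_i=s_i$.
- *Fréchet distance.* $X\in\mathbb R^d$ is bounded, $Y_i=(X,XX^\top)$, and the arm covariances and $\Sigma_0$ are positive definite. With $\Sigma=S-\mu\mu^\top$,
$$f(\mu,S)=\|\mu-\mu_0\|^2+\operatorname{Tr}\bigl(\Sigma+\Sigma_0-2(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2})^{1/2}\bigr).$$
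- *Quadratic kernel scores.* $Y_i$ is bounded and $f(s)=\|s-s_0\|^2$. This includes inverse RKE and the kernel distance.

In each case $f$ is convex and uniformly continuous on the closed convex hull of the possible statistics. For convexity, see the proof of Proposition 1 in [DF].

### 3.2 Bandit protocol

The learner starts with $M\ge1$ samples per arm. In round $t$ it chooses $\alpha_t\in\Delta_m$, draws $I_t\sim\alpha_t$, and receives one sample from arm $I_t$. Let $n_i(t)$ be the number of samples of arm $i$ after round $t$. As in [DF],
$$\mathrm{Reg}_T=\sum_{t=1}^T\bigl(F(\alpha_t)-F^*\bigr).$$
Charging for the warm start would add $O(mM)$.

## 4 Methodology: Mixture-Greedy and its limiting face

Let $\widehat F_t$ be $F$ with each $(s_i,\theta_i)$ replaced by its sample mean after round $t$. Mixture-Greedy plays
$$\alpha_t\in\arg\min_{\Delta_m}\widehat F_{t-1},$$
with ties broken by any measurable function of the past.

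Our analysis is organized around the random set $J_\infty$ of arms pulled infinitely often. For nonempty $J\subseteq[m]$, let $\Delta_J$ be the face of mixtures supported in $J$. Let $F_J^*$ be the minimum of $F$ on this face and $\mathcal A_J$ its set of minimizers. An arm $i\in J$ is **essential** for $J$ if $\beta_i>0$ for every $\beta\in\mathcal A_J$. Otherwise it is **redundant**.

**Proposition 1.** *All points of $\mathcal A_J$ have the same mean statistic $s^J$. There is a closed subspace $\mathcal H_J$, almost surely containing the statistics of the arms in $J$, on which $f$ is $C^2$ near $s^J$. Its Hessian $Q$ at $s^J$ is bounded below by a positive multiple of the identity. If all arms of $J$ are essential, then $\mathcal A_J$ is a single point and $H=(\langle s_j,Qs_k\rangle)_{j,k\in J}$ is positive definite on $\mathbf 1^\perp$.*

*Proof.* See Appendix A.

**Marginal noise.** Let $g$ be the gradient of $f|_{\mathcal H_J}$ at $s^J$, and define
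$$\xi_j=\langle g,Y_j-s_j\rangle+y_j-\theta_j,\qquad \sigma_j^2=\mathbb E\xi_j^2 .$$
An arm $j\in J$ is **noisy** for $J$ if $\sigma_j>0$.

**The regret constant.** Suppose all arms of $J$ are essential, with $\mathcal A_J=\{\beta\}$. Choose $Z\in\mathbb R^{|J|\times(|J|-1)}$ with $\mathbf 1^\top Z=0$ and $Z^\top HZ=I$. Set
$$W_j=Z^\top\Bigl(\mathbf 1\{k=j\}\,\xi_j+\beta_j\langle s_k,Q(Y_j-s_j)\rangle\Bigr)_{k\in J},\qquad
\Lambda_J=\frac12\sum_{j\in J}\frac{\mathbb E\|W_j\|^2}{\beta_j}.$$
The vector $W_j$ is the effect of one sample of arm $j$ on the gradient of the loss. For $|J|=1$ we have $\Lambda_J=0$.

## 5 Implicit pruning and regret for diversity scores

### 5.1 Logarithmic regret on every instance

Let $\mathcal S=\{F^*_{J_\infty}=F^*\}$ be the event that the surviving arms can form an optimal mixture.

**Theorem 1 (Regret without structural conditions).** *Under Assumption 1 there are $C,c>0$, depending only on the instance, such that for every $M\ge1$ Mixture-Greedy satisfies $\mathbb P(\mathcal S)\ge1-Ce^{-cM}$ and*
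$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\le C\qquad\text{almost surely on }\mathcal S.$$
*Consequently, for each $\delta\in(0,1)$ and $M\ge c^{-1}\log(2C/\delta)$, there is a finite $C'$ such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le 2C\log T+C'\qquad\text{for all }T\ge1 .$$

**Theorem 2 (Pruning and the exact constant).** *Under Assumption 1, for every $M\ge1$, the following hold almost surely.*

1. *Every arm that is noisy for $J_\infty$ is essential for $J_\infty$.*
2. *If $\mathcal S$ occurs and all arms of $J_\infty$ are essential, then $\alpha_t$ converges to an optimal mixture and $\mathrm{Reg}_T/\log T\to\Lambda_{J_\infty}$.*

*Proof.* Both theorems are proved in Appendix B.

By part 1, the essentiality condition in part 2 is automatic when the surviving arms are noisy.

### 5.2 No policy improves the constant

A *policy* is any rule that chooses $\alpha_t$ from the past. It may be randomized and may know $T$.

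**Theorem 3 (Matching lower bound).** *Under Assumption 1, suppose $F$ has a unique minimizer $\beta$, all $\beta_j>0$, and $\Lambda=\Lambda_{[m]}>0$. Consider the instances*
$$dP_{j,\vartheta}=(1+\vartheta^\top W_j/\beta_j)\,dP_j,\qquad \vartheta\in[-\tau,\tau]^{m-1},$$
*with $\vartheta$ drawn uniformly. For each $\varepsilon\in(0,1)$ and all sufficiently small $\tau>0$, every policy with a fixed warm start satisfies*
$$\mathbb P\bigl(\mathrm{Reg}_T\le(1-\varepsilon)\Lambda\log T\bigr)\to0\qquad(T\to\infty).$$

*Proof.* See Appendix C.

The constant of Mixture-Greedy on instance $\vartheta$ tends to $\Lambda$ as $\vartheta\to0$, by continuity of its formula. A confidence bonus can therefore reduce the failure probability, but it cannot improve the leading term throughout a neighborhood.

### 5.3 An explicit finite-time bound for log-Vendi

In this subsection $F$ is negative log-Vendi, $d\ge2$, and $y_i=0$.

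**Assumption 2 (Hellinger growth).** There are a minimizer $\beta$ and $\kappa\in(0,1]$ such that $F(\alpha)-F^*\ge\kappa\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2$ on $\Delta_m$.

This assumption allows zero weights in $\beta$.

**Theorem 4 (Finite-time regret).** *Let $\ell=\log(8m(M+T)/\delta)$. There is an absolute constant $C$ such that, under Assumption 2, if $M\ge Cd\ell^3/\kappa^2$ then with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\,md\,\ell^4/\kappa .$$

**Corollary 1 (Innovation).** *Suppose that for each $i$ there is a unit vector $v_i$ with*
$$v_i^\top S_iv_i\ge\nu_0>0,\qquad \sum_{j\ne i}v_i^\top S_jv_i\le\varepsilon_0\le\tfrac15\nu_0d^{-1/\nu_0}.$$
*Then Assumption 2 holds with $\kappa=\nu_0/(64m)$. Hence, for an absolute $C$, a warm start $M\ge Cm^2d\ell^3/\nu_0^2$ gives $\mathrm{Reg}_T\le Cm^2d\ell^4/\nu_0$ with probability at least $1-\delta$.*

*Proof.* Both statements are proved in Appendix D.

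**Remark 1.** The main text of [DF] asks only for $\varepsilon_0<\nu_0/8$, and Theorem 1 covers every such instance. The version in their appendix also requires a weight floor $\gamma_{\min}$ to be positive. This forces
$$\varepsilon_0<e^{-1-(d/e+\log m)/\nu_0}\qquad\text{and}\qquad M\ge e^{2d/(e\nu_0)}.$$
Since $d/e\ge\log d$ and $e^{-1}2^{-1/\nu_0}\le\nu_0/5$, Corollary 1 applies to that entire class.

## 6 Worked Examples

**Orthogonal generators.** Take log-Vendi with $y_i=0$ and matrices $S_j$ whose ranges are orthogonal. Then $\beta_j$ is proportional to the Vendi score of arm $j$, the second term in $W_j$ vanishes, and $ZZ^\top=\operatorname{diag}(\beta)-\beta\beta^\top$. Thus
$$\Lambda=\tfrac12\sum_j(1-\beta_j)\operatorname{Var}_{P_j}\bigl(\phi^\top(\log S_j)\phi\bigr).$$

**A redundant generator.** Take two such arms with positive variances and $\beta_1>\beta_2$, and add $P_3=(P_1+P_2)/2$. Innovation fails, and the optimal mixtures form a segment. By Theorem 2, on $\mathcal S$ the algorithm drops arm 2 or arm 3, converges to an endpoint of the segment, and has logarithmic regret.

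**Two modes.** Let $\phi$ take two orthogonal values, the first with probability $p_i$ under arm $i$. Take $p=(1/4,1/3)$. If the warm start of arm 2 misses the first mode and the estimate of $p_1$ stays in $(0,1/2)$, the better arm is never pulled. For large $M$ this has probability at least $\frac12(2/3)^M$, so the exponential failure rate in Theorem 1 cannot be improved in general.

For $p_i\in[1/5,1/3]$, regret is within constant factors of Bernoulli bandit regret. The usual $\sqrt T$ minimax lower bound then shows that the finite-time constants must depend on the instance.

## 7 Conclusion and Limitations

Mixture-Greedy does not need to keep every generator active. After a short warm start it retains a sufficient set with high probability and pays logarithmic regret. At a unique interior optimum, its leading constant is locally optimal.

The additive constant $C'$ in Theorem 1 is not explicit. The guarantees hold with high probability, and expected regret can be linear for fixed $M$. As in the analysis of [DF], we assume exact empirical minimization and finite-dimensional features for log-Vendi. We have not optimized the power of $\ell$ in Theorem 4, and we report no experiments.

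## Appendix A. Tools and proofs for Section 4

### A.1 Tools

**(T1)** (Pinelis, 1994.) Take $n$ independent centered Hilbert-space vectors with norm at most $b$ and second moment at most $v$. With probability at least $1-2e^{-x}$, their mean has norm at most $b\sqrt{2x/n}$. The same statement holds with the bound $\sqrt{2vx/n}+bx/n$.

**(T2)** (Freedman, 1973.) For adapted, nonnegative, uniformly bounded $G_t$, the sums $\sum G_t$ and $\sum\mathbb E[G_t\mid\mathcal F_{t-1}]$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to one.

**(T3)** (Hoffman, 1952.) The distance from a point to the solution set of a feasible finite system of linear equations and inequalities is at most a constant times the violation. The constant does not depend on the right-hand side.

We also need the following form of the quadratic strong law.

**Lemma 1.** *Let $N_t$ be a sum of $t$ independent, centered, uniformly bounded Hilbert-space vectors, with $\mathbb E\|N_t\|^2/t\to v$. Then $(\log T)^{-1}\sum_{t\le T}\|N_t\|^2/t^2\to v$ almost surely.*

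*Proof.* The sum has mean $(v+o(1))\log T$. Since $\|N_t\|^2-\mathbb E\|N_t\|^2$ is a martingale, for $s\le t$ we have
$$\operatorname{Cov}(\|N_s\|^2,\|N_t\|^2)=\operatorname{Var}\|N_s\|^2=O(s^2).$$
The sum therefore has variance $O(\log T)$. Chebyshev's inequality and Borel–Cantelli give convergence along $T_k=\lceil e^{k^2}\rceil$. Monotonicity extends it to all $T$. ∎

### A.2 Proof of Proposition 1

**Lemma 2.** *Let $R_1,\dots,R_k$ be density matrices. If $a$ minimizes $\operatorname{Tr}(R_a\log R_a)$ plus a linear function over $\Delta_k$, then the range of $R_a$ contains the range of every $R_i$.*

*Proof.* Work on the range of $\bar R=k^{-1}\sum R_i$, and suppose $R_a$ is singular there. Pass to $(1-u)R_a+u\bar R\succeq u\bar R$. Every eigenvalue moves by $O(u)$, and the zero eigenvalues become $\Theta(u)$. The loss changes by $O(u)-\Theta(u\log(1/u))$, which is negative for small $u$. ∎

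For log-Vendi, let $\mathcal H_J$ be the symmetric matrices supported on the range of $\sum_{j\in J}S_j$. By Lemma 2, $S_\beta$ is positive definite on that range for every $\beta\in\mathcal A_J$. At such a matrix $f$ is smooth with positive definite Hessian.

For the other scores take $\mathcal H_J=\mathcal H$. The quadratic case is immediate. In the Fréchet case, $f$ is an affine function minus $2\Psi(S-\mu\mu^\top)$, where $\Psi(\Sigma)=\operatorname{Tr}(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2})^{1/2}$. Mixture covariances are positive definite. At these points $\nabla\Psi\succ0$, and $\nabla^2\Psi$ is negative definite because the divided differences of $x^{-1/2}$ are negative. The second derivative of $f$ in a direction $(\dot\mu,\dot S)\neq0$ is therefore
$$-2\nabla^2\Psi[\dot\Sigma,\dot\Sigma]+4\dot\mu^\top(\nabla\Psi)\dot\mu>0,\qquad \dot\Sigma=\dot S-\dot\mu\mu^\top-\mu\dot\mu^\top.$$

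Between two minimizers $f$ is affine, so their mean statistics coincide.

Finally, suppose all arms are essential and take $\beta\in\mathcal A_J$. Let $z\ne0$ satisfy $\mathbf 1^\top z=0$ and $s_z=0$. Then $F$ is affine along $\beta+uz$, and hence constant, since $\beta$ is an interior minimizer. Following this line to the boundary contradicts essentiality. No such $z$ exists, which gives both remaining claims. ∎

## Appendix B. Proofs of Theorems 1 and 2

Realize the process using an independent infinite sample stream for each arm, and independent uniform variables that select $I_t$ from the support of $\alpha_t$. Fix a deterministic $J$ such that $\Omega_J=\{J_\infty=J\}$ has positive probability. Pathwise statements below hold almost surely on $\Omega_J$. Constants $C,c$ are deterministic and depend only on the instance, while the threshold in "for large $t$" may be random.

### B.1 Convergence to a face

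Let $b_t=\sum_{i\notin J}\alpha_{t,i}$. By (T2), $\sum_tb_t<\infty$.

The estimates of arms in $J$ converge to the truth, and the other estimates are eventually constant. Thus $\widehat F_t$ converges uniformly to a function $\widehat F_\infty$ that equals $F$ on $\Delta_J$. Every limit point of $\alpha_t$ lies in $\Delta_J$ and minimizes $\widehat F_\infty$ over $\Delta_m$, so it belongs to $\mathcal A_J$. Hence
$$F(\alpha_t)\to F_J^*,\qquad \widehat s_{\alpha_t}\to s^J. \tag{1}$$
By compactness of $\mathcal A_J$ and (T2), each essential arm satisfies $\alpha_{t,j}\ge c$ and $n_j(t)\ge ct$ for large $t$.

For log-Vendi, Lemma 2 applied to $\widehat F_\infty$ shows that the final estimates of arms outside $J$ lie in $\mathcal H_J$. If $F_J^*=F^*$, the same lemma puts all true means in $\mathcal H_J$. For the other scores both facts are trivial.

Consequently, for large $t$, the empirical loss is differentiable at $\alpha=\alpha_t$. Its partial derivatives $\widehat g_j=\langle\nabla f(\widehat s_\alpha),\widehat s_j\rangle+\widehat\theta_j$ satisfy
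$$\alpha_j>0\ \Longrightarrow\ \widehat g_j=\min_k\widehat g_k. \tag{2}$$
Each $j\in J$ has $\alpha_{t,j}>0$ infinitely often. Passing to the limit in (2) shows that $\langle g,s_j\rangle+\theta_j$ has a common value $\lambda$ on $J$. Therefore, for $a\in\Delta_J$,
$$F(a)-F_J^*=f(s_a)-f(s^J)-\langle g,s_a-s^J\rangle,\qquad \mathcal A_J=\{a\in\Delta_J:s_a=s^J\}. \tag{3}$$

### B.2 Local error bounds

For $j\in J$, let $E_j(k)$ and $e_j(k)$ be the averages of $Y_j-s_j$ and $\xi_j$ over the first $k$ samples. Let $\eta_j(k)$ be the norm of $(E_j(k),e_j(k))$. In round $t$ we evaluate these at $k=n_j(t-1)$ and drop the arguments. Put
$$x=\|\widehat s_\alpha-s^J\|,\qquad \epsilon=\max_{j\in J}|e_j|,\qquad \rho=b+\sum_{j\in J}\alpha_j\eta_j .$$
Define $\epsilon_{-i}$ and $\rho_{-i}$ by omitting arm $i$. Let $\bar\alpha\in\Delta_J$ be $\alpha$ restricted to $J$ and renormalized. For large $t$,
$$\|s_{\bar\alpha}-s^J\|\le x+C\rho. \tag{4}$$

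**Lemma 3.** *Fix $R>0$. For large $t$:*

1. *$x\le C(\epsilon+\rho)$.*
2. *If $i$ is redundant, $\alpha_i>0$, and $\eta_i\le Re_i$, then $e_i\le C_R(\epsilon_{-i}+\rho_{-i})$.*

*Proof.* Let $U=\nabla f(\widehat s_\alpha)-g$. By Proposition 1 and (1), $\|U\|\le Cx$ and $\langle U,\widehat s_\alpha-s^J\rangle\ge cx^2$. For $j\in J$,
$$\widehat g_j=\lambda+e_j+\langle U,\widehat s_j\rangle. \tag{5}$$
Let $\beta\in\mathcal A_J$. By (2), $\widehat g^\top(\bar\alpha-\beta)\le0$. Also $\widehat s_\beta=s^J+E_\beta$ and $\|\widehat s_{\bar\alpha}-\widehat s_\alpha\|\le Cb$. Substituting (5) gives
$$cx^2\le e^\top(\beta-\bar\alpha)+Cx\,(b+\|E_\beta\|). \tag{6}$$

By (3), (4), and (T3), we can choose $\beta\in\mathcal A_J$ with $\|\beta-\bar\alpha\|_1\le C(x+\rho)$. Since $\max_j\eta_j\to0$, this choice has $\|E_\beta\|\le C\rho+o(1)x$. Then (6) yields $x^2\le C\epsilon(x+\rho)+Cx\rho$, which proves part 1.

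For part 2, add the constraint $\beta_i\le\bar\alpha_i$ to the system defining $\mathcal A_J$. The system remains feasible because $i$ is redundant. Since $\bar\alpha$ satisfies the new constraint, (T3) again gives $\|\beta-\bar\alpha\|_1\le C(x+\rho)$. Now $e_i\ge0$, so $e_i(\beta_i-\bar\alpha_i)\le0$, and the same calculation gives
$$x\le C(\epsilon_{-i}+\rho_{-i}+\alpha_i\eta_i).$$
Next apply (6) to any $\beta\in\mathcal A_J$ with $\beta_i=0$. This gives $\bar\alpha_ie_i\le2\epsilon_{-i}+o(1)x$, and hence $\alpha_i\eta_i\le2R\epsilon_{-i}+o(1)x$. Together these bounds imply $x\le C_R(\epsilon_{-i}+\rho_{-i})$.

Finally, compare $i$ with any other arm of $J$ using (2) and (5). We get $e_i\le\epsilon_{-i}+Cx$, which completes the proof. ∎

### B.3 Pruning: proof of Theorem 2, part 1

Suppose the set $D$ of noisy redundant arms of $J$ is nonempty. We show that $\mathbb P(\Omega_J)=0$, contrary to the choice of $J$. The plan is to bias a distant block of one arm's samples. The bias has a vanishing effect on the probability of survival, yet it prevents the arm from getting through the block.

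**Step 1: choosing the arm.** For $i\in D$, let $v_i=\mathbb E[\xi_i\,(Y_i-s_i,\xi_i)]$, whose last coordinate is $\sigma_i^2$. Set $R=\max_{i\in D}4\|v_i\|/\sigma_i^2$.

For suitable deterministic $c_0\in(0,1)$ and $t_0$, there is an event $\Omega'\subseteq\Omega_J$ of positive probability on which:

- $\sum_tb_t\le t_0$;
- Lemma 3 holds for all $t\ge t_0$;
- every essential arm has $n_j(t)\ge2c_0t$ for all $t\ge t_0$.

Let $B_{i,n}$ be the event that arm $i$ receives an $n$th sample and that, at that moment, every noisy arm of $J$ has at least $c_0n$ samples. For large $n$, considering the last member of $D$ to reach $n$ samples shows that $\Omega'\subseteq\bigcup_{i\in D}B_{i,n}$. It suffices to prove $\mathbb P(\Omega'\cap B_{i,n})\to0$ for each fixed $i\in D$.

**Step 2: changing the measure.** Fix $a>0$. For large $n$, define $\mathbb P_n$ by the density
$$L_n=\prod_{k=n+1}^{3n}\bigl(1+a\xi_{i,k}/\sqrt n\bigr),\qquad \mathbb EL_n=1,\quad \mathbb EL_n^2\le e^{2a^2\sigma_i^2}.$$
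Let $\mathcal G_n$ be generated by the first $n$ samples of arm $i$, all other streams, and the uniform variables. Then $B_{i,n}\in\mathcal G_n$, and $L_n$ is independent of $\mathcal G_n$. Hence
$$\mathbb P_n(\Omega'\cap B_{i,n})-\mathbb P(\Omega'\cap B_{i,n})
=\mathbb E\bigl[(L_n-1)\mathbf 1_{B_{i,n}}\bigl(\mathbf 1_{\Omega'}-\mathbb P(\Omega'\mid\mathcal G_n)\bigr)\bigr]\to0. \tag{7}$$
The limit follows from Cauchy–Schwarz and $L^2$ martingale convergence, because the $\mathcal G_n$ increase to the full $\sigma$-field.

**Step 3: typical behavior under $\mathbb P_n$.** For $K\ge1$, consider three events.

- **(a)** $\eta_j(k)\le K/\sqrt n$ for all $j\in J\setminus\{i\}$ and $k\ge c_0n$.
- **(b)** $\sum_t\pi_t\le K\sqrt n$, where $\pi_t=\sum_{j\in J\setminus\{i\}}\alpha_{t,j}\eta_j\mathbf 1\{n_j(t-1)<c_0n\}$.
- **(c)** For $2n\le k<3n$, the pair $(E_i(k),e_i(k))$ is within $K/\sqrt n$ of its $\mathbb P_n$-mean, which is $\frac{k-n}{k}\frac{a}{\sqrt n}v_i$.

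Under $\mathbb P_n$ all samples remain independent and bounded, and only arm $i$ is biased. Each event fails with probability at most $C/K$, with $C$ independent of $a$ and $n$. For (a), apply Doob's inequality on dyadic blocks of $k$. For (c), apply it to the centered sums up to $3n$. For (b), replacing $\alpha_{t,j}$ by $\mathbf 1\{I_t=j\}$ preserves the expectation, so
$$\mathbb E_n\sum_t\pi_t\le\sum_{j\in J\setminus\{i\}}\sum_{k<n}\mathbb E\,\eta_j(k)\le C\sqrt n,$$
and Markov's inequality applies.

**Step 4: the arm cannot cross the block.** Take $a\ge4K/\sigma_i^2$. On (c), for $2n\le k<3n$,
$$e_i(k)\ge\frac{a\sigma_i^2}{4\sqrt n},\qquad \eta_i(k)\le\frac{a\|v_i\|}{\sqrt n}\le Re_i(k).$$
Suppose that $\Omega'$, $B_{i,n}$, and (a)–(c) all hold. Arm $i$ is pulled infinitely often, so there are $n$ rounds with $I_t=i$ and $2n\le n_i(t-1)<3n$.

In these rounds every other noisy arm has at least $c_0n$ samples, and arms that are not noisy have $e_j=0$. Thus $\epsilon_{-i}\le K/\sqrt n$ and $\rho_{-i}\le b_t+\pi_t+K/\sqrt n$. For large $n$, summing part 2 of Lemma 3 over these rounds gives
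$$\tfrac14a\sigma_i^2\sqrt n\le C_R\bigl(3K\sqrt n+t_0\bigr).$$
If also $a>12C_RK/\sigma_i^2$, this is false for large $n$. Hence $\mathbb P_n(\Omega'\cap B_{i,n})\le C/K$ for large $n$.

By (7), $\limsup_n\mathbb P(\Omega'\cap B_{i,n})\le C/K$. Since $K$ is arbitrary, the proof is complete. ∎

### B.4 Proof of Theorem 1

By Appendix B.3, each arm of $J$ either has $e_j=0$ or has $\alpha_{t,j}\ge c$ for large $t$. Thus $\epsilon\le C\rho$. Lemma 3 and (4) now give
$$x+\|s_{\bar\alpha}-s^J\|\le C\rho. \tag{8}$$
If $F_J^*=F^*$, all true means lie in $\mathcal H_J$, so $|F(\alpha)-F(\bar\alpha)|\le Cb$ for large $t$. By (3) and (8),
$$F(\alpha_t)-F^*\le C(\rho_t^2+b_t).$$

Next, $\rho_t^2\le2b_t^2+2\sum_{j\in J}\alpha_{t,j}\eta_j^2$, and
$$\sum_{t\le T}\mathbf 1\{I_t=j\}\,\eta_j(n_j(t-1))^2\le\sum_{k\le M+T}\eta_j(k)^2.$$
Lemma 1 and (T2) therefore give
$$\limsup_T\frac1{\log T}\sum_{t\le T}\rho_t^2\le C. \tag{9}$$
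There are finitely many sets $J$, so the almost-sure regret bound follows.

To bound $\mathbb P(\mathcal S^c)$, let $\gamma$ be the smallest positive value of $F_J^*-F^*$ over all nonempty $J$. If there is none, $\mathcal S$ always occurs. By uniform continuity, there is $r>0$ such that errors of at most $r$ in all arm means imply $\sup|\widehat F-F|\le\gamma/3$.

By (T1) and a union bound, this accuracy holds at all sample sizes $k\ge M$ with probability at least $1-Ce^{-cM}$. On that event $F(\alpha_t)-F^*\le2\gamma/3$ for all $t$, and (1) forces $\mathcal S$.

Finally, $\sup_T(\mathrm{Reg}_T-2C\log T)$ is almost surely finite on $\mathcal S$. Choose $C'$ so that the event that $\mathcal S$ occurs and this supremum exceeds $C'$ has probability at most $\delta/2$. ∎

### B.5 Proof of Theorem 2, part 2

Here $\mathcal A_J=\{\beta\}$, so $\alpha_t\to\beta$. Write $\bar\alpha=\beta+Zu$. By Proposition 1 and (8), $\|u\|\le C\rho$.

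For large $t$ all weights on $J$ are positive, so (2) gives $Z^\top(\widehat g_j)_{j\in J}=0$. We also have
$$\widehat s_\alpha-s^J=s_{Zu}+E_\beta+O(b)+o(\rho),\qquad U=Q(\widehat s_\alpha-s^J)+o(\rho).$$
Let $\overline W_j$ be the average of $W_j$ over the observed samples. Substituting in (5) yields $u=-\sum_j\overline W_j+O(b)+o(\rho)$. Taylor expansion of (3) then gives
$$F(\alpha_t)-F^*=\tfrac12\Bigl\|\sum_j\overline W_j\Bigr\|^2+O(b_t)+o(\rho_t^2).$$
By (9), the error terms sum to $o(\log T)$.

It remains to replace the random counts. Since $n_j(t)\ge ct$, (T1) and Borel–Cantelli give $\rho_t\le b_t+C\sqrt{\log t/t}$ for large $t$. As $\|\alpha_t-\beta\|\le C\rho_t$, Azuma's inequality gives $|n_j(t-1)-\beta_jt|\le t^{2/3}$ for large $t$.

Apply (T1) and a union bound to the partial sums of $W_j$ between $\lfloor\beta_jt\rfloor$ and each index in this window. They are eventually $O(t^{1/3}\sqrt{\log t})$, while the full sums are $O(\sqrt{t\log t})$. Therefore
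$$\sum_j\overline W_j=\frac{N_t}{t}+O(t^{-3/5}),\qquad N_t=\sum_j\frac1{\beta_j}\sum_{k\le\beta_jt}W_{j,k}.$$
The remainder is square summable, and $\mathbb E\|N_t\|^2/t\to2\Lambda_J$. Lemma 1 completes the proof. ∎

## Appendix C. Proof of Theorem 3

Here $o_\tau(1)$ tends to zero as $\tau\to0$, uniformly in the policy, the round, and $\vartheta$.

**Step 1: local geometry.** Near the origin, $F_\vartheta(\beta+Zu)$ is $C^2$ in $(u,\vartheta)$, and its Hessian in $u$ at the origin is $I$. Perturbing $dP_j$ by $h\,dP_j$, with $\mathbb Eh=0$, changes the $u$-gradient by $\mathbb E[hW_j]$ to first order. The mixed derivative is therefore
$$\Gamma=\sum_j\mathbb E[W_jW_j^\top]/\beta_j.$$
By the implicit function theorem and convexity, the minimizer $u^*(\vartheta)$ is $C^1$, with Jacobian $-\Gamma$ at zero. Put $\gamma_l=\Gamma_{ll}$, so that $\sum_l\gamma_l=2\Lambda$.

Write $\alpha_t=\beta+Zu_t$, and let $r_t$ be the regret of round $t$. If $\|u_t\|\le\sqrt\tau$, then
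$$r_t\ge(\tfrac12-o_\tau(1))\|u_t-u^*\|^2,\qquad \alpha_{t,j}\le(1+o_\tau(1))\beta_j.$$
Otherwise, convexity along the segment from $u^*$ to $u_t$ gives $r_t\ge\tau/4$.

**Step 2: a policy defines predictors.** Fix $l$ with $\gamma_l>0$, and condition on the other coordinates of $\vartheta$. The map $\vartheta_l\mapsto u_l^*$ has slope $-(1+o_\tau(1))\gamma_l$. Let $\widehat\vartheta_{t,l}\in[-\tau,\tau]$ be the point whose image is nearest to $u_{t,l}$. It can be computed without knowing $\vartheta_l$. Its error $x_{t,l}=\widehat\vartheta_{t,l}-\vartheta_l$ satisfies
$$\gamma_l|x_{t,l}|\le(1+o_\tau(1))|u_{t,l}-u_l^*|.$$

Let $K_{t,l}$ be the conditional KL divergence from the true law of round $t$ to the law with $\vartheta_l$ replaced by $\widehat\vartheta_{t,l}$. All densities with respect to the $P_j$ are $1+O(\tau)$, so
$$K_{t,l}=(\tfrac12+o_\tau(1))\,x_{t,l}^2\sum_j\alpha_{t,j}\,\mathbb E[(W_j)_l^2]/\beta_j^2 .$$
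Combine this with Step 1, using $x_{t,l}^2\le4\tau^2$ when $\|u_t\|>\sqrt\tau$. In both cases,
$$\sum_{l:\gamma_l>0}\gamma_lK_{t,l}\le(1+o_\tau(1))\,r_t,\qquad x_{t,l}^2\le Cr_t. \tag{10}$$

**Step 3: each predictor pays $\frac12\log T$.** Fix $\tau$ and $\varepsilon'>0$, and let $G=\{\mathrm{Reg}_T\le\Lambda\log T\}$. Let $\widetilde{\mathbb P}$ be the trajectory law that uses $0$ in coordinate $l$ during the warm start and $\widehat\vartheta_{t,l}$ in round $t$. This law does not depend on $\vartheta_l$.

The log-likelihood ratio $L=\log(d\mathbb P_\vartheta/d\widetilde{\mathbb P})$ is the sum of $\sum_tK_{t,l}$, a bounded warm-start term, and a martingale. By (10), the martingale's increments have conditional variance at most $Cr_t$. Since $r_t$ is predictable, we may stop it just before regret exceeds $\Lambda\log T$. Chebyshev's inequality then gives
$$\mathbb P\Bigl(G,\ L>\sum_tK_{t,l}+\varepsilon'\log T\Bigr)\to0 .$$

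On $G$, (10) and Cauchy–Schwarz show that $\bar\vartheta=T^{-1}\sum_t\widehat\vartheta_{t,l}$ is within $\omega=C\sqrt{\log T/T}$ of $\vartheta_l$. Changing measure and integrating over $\vartheta_l$,
$$\mathbb P\bigl(G,\ L\le(\tfrac12-\varepsilon')\log T\bigr)\le\frac{T^{1/2-\varepsilon'}}{2\tau}\int\widetilde{\mathbb P}(|\bar\vartheta-z|\le\omega)\,dz\le\frac{T^{1/2-\varepsilon'}\omega}{\tau}\to0 .$$
Both estimates are uniform in the other coordinates.

Thus, on $G$ and outside an event of vanishing probability, $\sum_tK_{t,l}\ge(\frac12-2\varepsilon')\log T$ for every $l$ with $\gamma_l>0$. By (10),
$$(1+o_\tau(1))\,\mathrm{Reg}_T\ge(1-4\varepsilon')\Lambda\log T.$$
Taking $\tau$ and $\varepsilon'$ small proves the theorem. ∎

## Appendix D. Proofs for Section 5.3

In this appendix constants are absolute.

### D.1 The entropy metric

For $A\succ0$ and symmetric $B,B'$, define
$$\langle B,B'\rangle_A=\int_0^\infty\operatorname{Tr}\bigl[B(A+zI)^{-1}B'(A+zI)^{-1}\bigr]dz=\frac{d}{du}\Big|_{u=0}\operatorname{Tr}\bigl[B\log(A+uB')\bigr].$$
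Then $\|A\|_A^2=\operatorname{Tr}A$. The map $(A,B)\mapsto\|B\|_A^2$ is jointly convex (Lieb, 1973) and homogeneous of degree one. It is therefore subadditive, and decreasing in $A$. In particular, for a nonzero vector $a\ge0$ and coefficients $c_i$ that vanish whenever $a_i=0$,
$$\Bigl\|\sum_ic_iB_i\Bigr\|^2_{A_a}\le\sum_{i:a_i>0}\frac{c_i^2}{a_i}\|B_i\|_{A_i}^2. \tag{11}$$
If $\operatorname{Tr}E=0$ and $A+E\succeq0$, then $A+uE\succeq(1-u)A$ for $u\in[0,1]$. Taylor's formula gives
$$0\le f(A+E)-f(A)-\operatorname{Tr}(E\log A)=\int_0^1(1-u)\|E\|^2_{A+uE}\,du\le\|E\|_A^2. \tag{12}$$

### D.2 Proof of Theorem 4

**Concentration.** Put $N=M+T$. For an arm with $n_i\in[M,N]$ samples, define
$$E_i=\widehat S_i-S_i,\qquad A_i=S_i+I/n_i,\qquad \zeta_i=d\ell^3/n_i .$$
The regularization is used only in the analysis. Since $M\ge d$, we have $\operatorname{Tr}A_i\le2$. The bound $\phi^\top(A_i+zI)^{-1}\phi\le(1/n_i+z)^{-1}$ gives
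$$\|\phi\phi^\top\|_{A_i}^2\le n_i,\qquad \mathbb E\|\phi\phi^\top\|^2_{A_i}\le\int_{1/n_i}^\infty\frac{\min(d,1/z)}{z}\,dz\le d\log n_i+1 .$$
Apply (T1) in this norm and in the Frobenius norm, and take a union bound over arms and sample sizes. With probability at least $1-\delta/2$, in every round,
$$\|E_i\|_{A_i}^2\le C\zeta_i,\qquad \ell^2\|E_i\|_1^2\le d\ell^2\|E_i\|_F^2\le C\zeta_i. \tag{13}$$

**Linearization.** For a density matrix $S$ and $\lambda\in(0,1]$, integrating $|1+\log z|$ eigenvalue by eigenvalue gives
$$|f(S+\lambda I)-f(S)|\le d\lambda(3+\log(1/\lambda)).$$
Apply this to $S_a$ and $\widehat S_a$ with $\lambda=\sum_ia_i/n_i$, and use (11)–(13). With $\Phi(a)=\operatorname{Tr}(E_a\log A_a)$, we obtain
$$|\widehat F(a)-F(a)-\Phi(a)|\le C\,a^\top\zeta\qquad(a\in\Delta_m). \tag{14}$$

**Comparing two mixtures.** Let $\alpha=\alpha_t$, $h^2=\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2$, and $V=(\alpha+\beta)^\top\zeta$. Join $\beta$ to $\alpha$ by the path
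$$a_i(u)=\bigl((1-u)\sqrt{\beta_i}+u\sqrt{\alpha_i}\bigr)^2 .$$
For $0<u<1$ we have $a_i\le\alpha_i+\beta_i$, $\sum a_i\in[\frac12,1]$, and $\sum_{a_i>0}\dot a_i^2/a_i=4h^2$. The eigenvalues of $A_a$ lie in $[1/(2N),2]$, so $\|\log A_a\|_{\rm op}\le\ell$. Differentiating,
$$\frac{d}{du}\Phi(a)=\sum_i\dot a_i\operatorname{Tr}(E_i\log A_a)+\langle E_a,A_{\dot a}\rangle_{A_a}.$$
By Cauchy–Schwarz and (13), the first term has absolute value at most $Ch\sqrt V$. By (11), $\|E_a\|_{A_a}^2\le CV$ and $\|A_{\dot a}\|^2_{A_a}\le8h^2$. Thus $|\Phi(\alpha)-\Phi(\beta)|\le Ch\sqrt V$.

Let $r=F(\alpha)-F^*$. Since $\widehat F(\alpha)\le\widehat F(\beta)$, (14) gives $r\le C(h\sqrt V+V)$. Assumption 2 says $h^2\le r/\kappa$, so $r\le C_1V/\kappa$.

Since $\beta_i\le2\alpha_i+2(\sqrt{\alpha_i}-\sqrt{\beta_i})^2$, we also have
$$V\le3\alpha^\top\zeta+\frac{2d\ell^3}{M\kappa}\,r .$$
If $M\ge4C_1d\ell^3/\kappa^2$, the last term can be absorbed. This leaves
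$$F(\alpha_t)-F^*\le\frac{6C_1d\ell^3}{\kappa}\sum_i\frac{\alpha_{t,i}}{n_i(t-1)}. \tag{15}$$

**Summation.** The sum in (15) is the conditional mean $\mu_t$ of $G_t=1/n_{I_t}(t-1)\in[0,1]$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp(\sum_{s\le t}(\mu_s/2-G_s))$ is a supermartingale. With probability at least $1-\delta/2$,
$$\sum_{t\le T}\mu_t\le2\sum_{t\le T}G_t+2\log(2/\delta)\le2m(1+\log N)+2\log(2/\delta)\le Cm\ell .$$
Substituting in (15) proves the theorem. ∎

### D.3 Proof of Corollary 1

Let $\beta$ be a minimizer and $r=F(\alpha)-F^*$. Put $p_i=v_i^\top S_iv_i$ and $q_i(a)=v_i^\top S_av_i$. By Lemma 2 and first-order optimality,
$$r\ge\operatorname{Tr}\bigl[S_\alpha(\log S_\alpha-\log S_\beta)\bigr].$$
Quantum relative entropy does not increase under measurement (Lindblad, 1975). Writing $\mathrm{kl}$ for the Bernoulli divergence, we get
$$r\ge\mathrm{kl}\bigl(q_i(\alpha),q_i(\beta)\bigr)\ge\bigl(\sqrt{q_i(\alpha)}-\sqrt{q_i(\beta)}\bigr)^2. \tag{16}$$

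First take $\alpha$ to be the $i$th vertex. Using $r\le\log d$ and $\mathrm{kl}(p,q)\ge p\log(p/q)-p$, we find
$$q_i(\beta)\ge e^{-1}p_id^{-1/p_i}\ge5\varepsilon_0/e .$$
Since $q_i(\beta)\le p_i\beta_i+\varepsilon_0$, it follows that $\varepsilon_0\le2p_i\beta_i$ and $q_i(\beta)\le3p_i\beta_i$.

Now take any $\alpha$, and set $w=\alpha-\beta$ and $z=r/\nu_0$. If $z\ge1$, then $h^2\le2\le64mz$, so assume $z<1$. By (16),
$$p_i|w_i|-\varepsilon_0\|w\|_\infty\le|q_i(\alpha)-q_i(\beta)|\le2\sqrt{q_i(\beta)r}+r.$$
Dividing by $p_i$ gives
$$|w_i|\le4\sqrt{\beta_iz}+z+\min(\tfrac18,2\beta_i)\,\|w\|_\infty .$$
Maximizing over $i$ yields $\|w\|_\infty\le6\sqrt z$. As $\min(\frac18,2\beta_i)\le\frac12\sqrt{\beta_i}$, we obtain $|w_i|\le7\sqrt{\beta_iz}+z$.

If $\beta_i>z$, then $|\sqrt{\alpha_i}-\sqrt{\beta_i}|\le|w_i|/\sqrt{\beta_i}\le8\sqrt z$. Otherwise $|\sqrt{\alpha_i}-\sqrt{\beta_i}|\le\sqrt{|w_i|}\le\sqrt{8z}$. Therefore $h^2\le64mr/\nu_0$, and Theorem 4 applies. ∎
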